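# Certifying High Relative Degree Constraints without Lipschitz Bounds: Sharp Sample Complexity for Black-Box Systems with Bounded Forces and Small Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a black box are needed to certify a constraint of high relative degree when nothing is known about its regularity. We consider an output $y\in\mathbb R^d$ whose derivative of order $r\ge2$ is an unknown measurable force with a known bound, plus white noise of small known intensity $\sigma$ in every coordinate. Fix a barrier function of height $H$ on a compact buffer and a tolerance $\eta>0$, and let $q=dr(r+1)/2-r$. We prove that it suffices to check a strict barrier inequality at $O(\sigma^{-2q})$ random states. With high confidence, a policy that passes has violation probability at most $(1+T)p$, where $p=e^{-(H-\eta)/\sigma^2}$, for every horizon $T$ and every initial state inside the barrier. Up to $\eta$, this is the exponent obtained when the inequality is known everywhere. The test thus takes $O(\log^q(1/p))$ evaluations and needs no continuity of the plant or the policy. We prove a matching lower bound for all adaptive randomized verifiers. The results are asymptotic in $\sigma$, and the constants are not optimized.

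## I. Introduction

A safety guarantee for a black-box system must turn finitely many evaluations into a statement about all trajectories. High-order control barrier functions [3] avoid this step by using a model. Their recent model-free version [4] avoids it through high gain, which requires a definite input matrix and inputs of unrestricted size.

Bouvier, Nagpal and Mehr [1], building on [2], address the step directly in reinforcement learning (RL). They make the policy affine on a buffer and check a dissipation condition at its vertices. Their proof needs a number $\varepsilon$ bounding the distance from the black box to an affine map *at every state of the buffer*. As they point out, an $\varepsilon$ estimated from data can be wrong between the samples. Other data-driven barrier methods fill this gap with a known Lipschitz constant [5], [6]; see the survey [7]. Samples cannot certify that constant either.

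Statistical methods give a weaker kind of guarantee. Generalization bounds for certificates [8] are only polynomially small in the number of samples. Counting violations takes on the order of $1/p$ rollouts to certify a risk $p$, and importance sampling helps only when its proposal covers the failure modes [9].

We show that process noise can do the work of the Lipschitz constant. Random samples show that the dissipation condition fails only on a set of small volume. Without noise this proves nothing, since an arbitrarily thin channel can carry the state across the buffer. With noise, a channel must have a minimal cross-section to retain the state. We identify this cross-section as $\sigma^{2q}$ and prove that no set of much smaller volume, whatever its shape, can defeat the barrier. The relative degree enters through $q$, which equals $r(r-1)/2$ for a scalar output.

We use several classical ideas: supermartingale and exponential barriers [10], [11], small-noise exponents [12], the use of noise to handle measurable drifts [13], [14], and the scaling of Kolmogorov operators [15]. An occupation estimate in the style of Krylov [13], combined with this scaling, would handle volumes of order $\sigma^{2(q+r)}$. The sharp volume is larger by a factor $\sigma^{-2r}$. It leaves room for many traps, some of which hold the state for exponentially long times, and controlling them is our main technical step. To our knowledge, neither this threshold nor the resulting certificate was known.

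We make three contributions for the systems of Section II.

1. We prove that a strict barrier inequality may fail on any set of volume $c\,\sigma^{2q}$ with an arbitrarily small loss in its exponent, over all horizons.
2. We deduce a sampling certificate that applies to any policy and any RL algorithm.
3. We prove that its number of evaluations is optimal up to a constant factor.

Section II states the problem. Section III establishes the certificate, Section IV gives the lower bound, and Section V illustrates both. The Appendix lists the standard facts (F1)–(F4) that we use.

*Notation:* We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set. The cube $Q(y,R)$ is $\{y':|y'-y|_\infty\le R\}$. Coordinate $k$ of $y\in\mathbb R^d$ is $y^k$, and $z_+=\max(z,0)$.

## II. Framework

Let $d\ge1$, $r\ge2$ and $n=rd$. The state $s=(s_0,\dots,s_{r-1})\in\mathbb R^n$ consists of an output $y=s_0\in\mathbb R^d$ and its derivatives. Under a policy $\pi$,

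$$
ds_j=s_{j+1}\,dt\quad(j\le r-2),\qquad ds_{r-1}=f\big(s,\pi(s)\big)\,dt+\sigma\,dW, \tag{1}
$$

where $W$ is a standard Brownian motion in $\mathbb R^d$ and $\sigma>0$ is known. These are the derivative coordinates of [1], except that every state belongs to a chain driven by noise. We can evaluate the *plant* $f$ at points of our choice.

**Assumption 1.** The plant and the policy are Borel measurable, and $|f|\le M$ for a known $M>0$.

The plant may be underactuated, discontinuous and non-affine in the input. By (F1), system (1) has a unique weak solution.

We consider an affine constraint on $y$. After a rotation it reads $y^1\le y_{\max}$. The input cannot act on $y^1$ before its derivative of order $r$. We call $(y,0,\dots,0)$ a *rest state*, and write $\nabla_j$ for the gradient in $s_j$.

**Assumption 2.** We are given $V\in C^2(\mathbb R^n)$ and $H,\gamma>0$. The set $\{V\le H\}$ is compact and contained in $\{y^1\le y_{\max}\}$. Some rest state has $V<0$, and $\nabla_{r-1}V\ne0$ at all rest states of the *buffer* $\mathcal B:=\{0\le V\le H\}$.

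**Definition 1.** The *dissipation condition* at $s\in\mathcal B$ is

$$
\mathcal D(s):=\sum_{j=0}^{r-2}\nabla_jV\cdot s_{j+1}+\nabla_{r-1}V\cdot f\big(s,\pi(s)\big)+\tfrac12|\nabla_{r-1}V|^2\le-\gamma. \tag{2}
$$

The *exceptional set* $E$ is the set of states in $\mathcal B$ where (2) fails.

Checking (2) at one state takes one evaluation of $f$. The last requirement of Assumption 2 costs nothing, since (2) cannot hold at a rest state where $\nabla_{r-1}V=0$. A barrier that decreases at a uniform rate along the noise-free closed loop satisfies (2) after we multiply it by a small constant and adjust $H$ and $\gamma$.

**Definition 2.** The *risk* over horizon $T$ is

$$
\mathcal R_T(f,\pi):=\sup_{V(s(0))\le0}\ \mathbb P\big(y^1(t)>y_{\max}\text{ for some }t\le T\big).
$$

If $E$ is empty and $\sigma$ is small, then $e^{V/\sigma^2}$ is a supermartingale inside $\mathcal B$. For any fixed $\eta\in(0,H)$ and small $\sigma$, this leads to the classical type of bound

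$$
\mathcal R_T(f,\pi)\le(1+T)\,p\quad\text{for all }T\ge0,\qquad p:=e^{-(H-\eta)/\sigma^2}. \tag{3}
$$

Finitely many evaluations can never show that $E$ is empty. A *verifier* is an algorithm, possibly adaptive and randomized, that evaluates $f$ at no more than $N$ points and then accepts or rejects.

**Problem 1.** Given a policy, $\eta\in(0,H)$ and $\alpha\in(0,1/2)$, find the least $N$ for which some verifier

1. accepts, with probability at least $2/3$, every plant satisfying (2) on all of $\mathcal B$;
2. accepts, with probability at most $\alpha$, every plant violating (3).

## III. Certified Reinforcement Learning

### A. Safety Guarantee

Set

$$
q:=\frac{d\,r(r+1)}2-r.
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\eta\in(0,H)$ there are $c,\sigma_0>0$, depending only on $r,d,M,V,H,\gamma,\eta$, with the following property. If $\sigma\le\sigma_0$ and $|E|\le c\,\sigma^{2q}$, then (3) holds.*

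Thus only the volume of $E$ matters, and volume can be bounded by sampling.

**Theorem 2.** *In the setting of Theorem 1, let $\sigma\le\sigma_0$ and let $\mathcal P$ be a finite set of policies. Draw*

$$
N\ge\frac{|\mathcal B|}{c}\,\sigma^{-2q}\log\frac{\#\mathcal P}{\alpha}
$$

*independent uniform states in $\mathcal B$. With probability at least $1-\alpha$, every policy in $\mathcal P$ that satisfies (2) at all these states satisfies (3).*

*Proof.* We use the Occam argument [16]. A policy with $|E|>c\sigma^{2q}$ passes with probability at most $\exp(-Nc\sigma^{2q}/|\mathcal B|)\le\alpha/\#\mathcal P$. A union bound and Theorem 1 conclude the proof. ∎

With $\#\mathcal P=1$, Theorem 2 tests a trained policy on fresh samples. We can also take $\mathcal P$ to be all networks stored in a given number of bits. The same samples may then be used for training, by any algorithm.

The proof of Theorem 1 cuts trajectories into steps whose length grows with the distance from rest. Lemmata 1 and 2 show that a step spends little time in $E$ unless $E$ is locally large. Lemma 3 turns this into a decrease of the barrier. The places where $E$ is locally large lie near rest states and have small total width. Lemma 4 reshapes the barrier around them.

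### B. Step Design

Let $L:=\sigma^{-2}\ge1$ and $x_j(t):=L^{r-j}s_j(t/L)$. Then $x$ solves (1) with unit noise and a force bounded by $M$. We keep the names $\mathcal B$ and $E$ for the rescaled sets, and in the rest of this section $y$ denotes $x_0$. Volumes are multiplied by $L^{q+r}$, so the hypothesis of Theorem 1 becomes

$$
|E|\le cL^r. \tag{4}
$$

The functions $V$, $\mathcal D$ and $g:=\nabla_{r-1}V$ are still evaluated at the original state $s$, which will always lie in a fixed ball. We write $C$ for constants depending only on $r,d,M,V,H,\gamma$. Itô's formula shows that $v:=LV$ satisfies

$$
dv=\Big(\mathcal D-\tfrac12|g|^2+\tfrac1{2L}\operatorname{tr}\nabla_{r-1}^2V\Big)dt+g\cdot dW. \tag{5}
$$

For a Borel set $F\subset\mathbb R^n$, let $\mu_F(Y):=|\{x\in F:x_0\in Y\}|$. The *scale* of a state is

$$
\rho(x):=\max\Big(1,\ \max_{1\le j\le r-1}|x_j|_\infty^{1/(r-j)}\Big).
$$

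On $\mathcal B$ we have $\rho\le CL$.

Fix $a\in(0,1/4]$. A *step* from a state $x$ of scale $\rho$ runs until time

$$
S:=\min\Big(a\rho,\ \inf\{t:|x_{r-1}(t)-x_{r-1}(0)|_\infty=a\rho\}\Big).
$$

We write $x'=x(S)$, and $\Delta$ for the increment of a function over the step. Downward induction on $j$ gives, for $t\le S$ and all $j$,

$$
|x_j(t)-x_j(0)|_\infty\le2a\rho^{r-j},\qquad \rho/2\le\rho(x(t))\le2\rho. \tag{6}
$$

Hence $V$ varies by at most $Ca$ during a step from $\mathcal B$. Put $\eta':=\eta/6$ and fix $a$ so that $Ca\le\eta'$. Steps that start in

$$
\mathcal B':=\{\eta'\le V\le H-\eta'\}
$$

then stay in $\mathcal B$.

Steps are rarely short. Suppose the force is bounded by $M'$ and $t_*\le a/(2M'+2)$. Then $S<t_*\rho$ requires a coordinate of $W$ to reach $\pm a\rho/2$ by time $t_*\rho$. By (F4),

$$
\mathbb P(S<t_*\rho)\le2d\,e^{-a^2\rho/(8t_*)}. \tag{7}
$$

### C. Supporting Lemmata

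Lemmata 1 and 2 hold for the rescaled system with any Borel force bounded by $M'$. Their constants may depend on $r,d,M'$. The first lemma is uniform in the speed, because a faster trajectory sweeps a proportionally larger volume.

**Lemma 1.** *For every $\theta>0$ there is $c_1>0$ such that the following holds. If a Borel set $F$ and a state $x$ with output $y$ satisfy $\mu_F(Q(y,R))\le c_1R$ for all $R\ge1$, then $Z:=\int_0^1\mathbf 1_F(x(t))\,dt$ satisfies $\mathbb E_xZ\le\theta$.*

*Proof.* First suppose that the force is zero. Then $x(t)$ is its mean plus a Gaussian vector $G(t)$, whose law does not depend on $x$ and is nondegenerate for $t>0$. The mean of the output is $P(t)=\sum_jx_jt^j/j!$.

Fix $\epsilon>0$. Choose $\Lambda\ge1$ such that, for $t\in[\epsilon,1]$, the density of $G(t)$ is at most $\Lambda$ and $\mathbb P(|G(t)|_\infty>\Lambda)\le\epsilon$. For these times,

$$
\mathbb P(x(t)\in F)\le\epsilon+\Lambda\,\mu_F\big(Q(P(t),\Lambda)\big).
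$$

Let $w:=\max_{j\ge1}|x_j|_\infty$, so that $|P(t)-y|_\infty\le2w$ on $[0,1]$. If $w\le1$, the last measure is at most $3c_1\Lambda$.

If $w>1$, some coordinate $\dot P^k$ has a coefficient of size at least $w/r!$. By (F3), there is $u\in(0,1]$, depending only on $\epsilon$ and $r$, such that

$$
I:=\{t\in[0,1]:|\dot P^k(t)|\ge uw\}
$$

has measure at least $1-\epsilon$. The polynomial $P^k$ takes each value at most $r$ times. Therefore a given point lies in $Q(P(t),\Lambda)$ for a set of $t\in I$ of measure at most $2\Lambda r/(uw)$. Fubini's theorem gives

$$
\int_I\mu_F\big(Q(P(t),\Lambda)\big)dt\le\frac{2\Lambda r}{uw}\,\mu_F\big(Q(y,3\Lambda w)\big)\le\frac{6\Lambda^2rc_1}{u}.
$$

In both cases, $\mathbb EZ\le4\epsilon$ once $c_1$ is small.

For a general force, we use (F1), the Cauchy–Schwarz inequality and $Z^2\le Z$ to get $\mathbb E_xZ\le e^{M'^2/2}\sqrt{4\epsilon}$. This is at most $\theta$ for small $\epsilon$. ∎

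**Lemma 2.** *For all $\lambda,\theta>0$ there is $c_2>0$ such that, if a state $x$ of scale $\rho$ satisfies*

$$
\mu_E\big(Q(y,\rho^r)\big)\le c_2\rho^r, \tag{8}
$$

*then $\mathbb E_x\exp\big(\lambda\int_0^S\mathbf 1_E(x(t))\,dt\big)\le e^{\theta\rho}$.*

*Proof.* By (6), we may replace $E$ by its part $F$ whose output lies in $Q(y,\rho^r)$. Then $|F|\le c_2\rho^r$. Take $c_1$ from Lemma 1 with $\theta_1:=\theta e^{-\lambda}/4$ in place of $\theta$, and require $c_2\le c_1$. We will use $e^{\lambda Z}\le1+e^\lambda Z$ for $Z\in[0,1]$. If $\rho=1$, then $S\le1$ and Lemma 1 gives the result directly.

Suppose $\rho>1$, and choose $j\ge1$ and $k$ with $|x_j^k|=\rho^{r-j}$. Let $\nu$ be the marginal of $\mu_F$ on coordinate $k$, and define

$$
J:=\{z\in\mathbb R:\nu([z-R,z+R])>c_1R\text{ for some }R>0\}.
$$

This set is open since $\nu$ has no atoms. By (F2), $|J|\le6c_2\rho^r/c_1$.

*Time with $y^k\notin J$.* Lemma 1 applies to $F$ from every state with $y^k\notin J$. Let $F_1:=F\cap\{y^k\notin J\}$, and use the strong Markov property at the first time that $y^k\notin J$. From any initial state, the expected time in $F_1$ during $[0,1]$ is then at most $\theta_1$. Iterating over $\lceil\rho\rceil\le2\rho$ unit intervals,

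$$
\mathbb E_x\exp\Big(\lambda\int_0^S\mathbf 1_{F_1}\,dt\Big)\le(1+\theta/4)^{2\rho}\le e^{\theta\rho/2}.
$$

*Time with $y^k\in J$.* By (6), the function $\psi(t):=\rho^{-r}y^k(\rho t)$ satisfies $|\psi^{(j)}|\ge1/2$ on $[0,S/\rho]$. It takes each value at most $r$ times, by Rolle's theorem. For $u<1/2$, the set $\{|\dot\psi|<u\}$ is empty if $j=1$. If $j\ge2$, it has measure at most $Cu^{1/r}$ by (F3). On every path, the time with $y^k\in J$ is therefore at most

$$
\rho\Big(Cu^{1/r}+\frac{6rc_2}{c_1u}\Big).
$$

Choosing $u$ and then $c_2$ small makes this at most $\theta\rho/(2\lambda)$. Combining the two bounds proves the lemma. ∎

**Lemma 3.** *There are $\kappa\in(0,1)$, $K\ge1$ and $c_2,\delta>0$, independent of $f,\pi,L$, such that for large $L$ a step from $x\in\mathcal B'$ of scale $\rho$ satisfies*

$$
\mathbb E_xe^{\Delta v}\le e^{-2\kappa\rho}\quad\text{if (8) holds}, \tag{9}
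$$

$$
\mathbb E_xe^{-K\Delta v}\ge e^{2\kappa\rho}\quad\text{if }\rho\le\delta L. \tag{10}
$$

*Proof.* Let $\lambda$ be a constant bounding $\mathcal D+\gamma$ on $\mathcal B$, and let $Z:=\int_0^S\mathbf 1_E\,dt$. For large $L$, the trace term of (5) is at most $\gamma/2$. By (F1),

$$
\mathbb E_xe^{\Delta v}\le\widetilde{\mathbb E}_xe^{-\gamma S/2+\lambda Z}\le\big(\widetilde{\mathbb E}_xe^{-\gamma S}\big)^{1/2}\big(\widetilde{\mathbb E}_xe^{2\lambda Z}\big)^{1/2},
$$

where $\widetilde{\mathbb E}$ refers to the bounded force $f+g\mathbf 1_{\mathcal B}$. By (7), a sufficiently small constant $t_*$ gives, for all $\rho\ge1$,

$$
\widetilde{\mathbb E}_xe^{-\gamma S}\le e^{-\gamma t_*\rho}+2d\,e^{-a^2\rho/(8t_*)}\le e^{-\gamma t_*\rho/2}.
$$

Lemma 2, with parameters $2\lambda$ and $\gamma t_*/4$, provides $c_2$ such that (8) implies $\mathbb E_xe^{\Delta v}\le e^{-\gamma t_*\rho/8}$.

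Now suppose $\rho\le\delta L$. In the original coordinates, the step stays in $\mathcal B$ and within $C\delta$ of the rest states. For small $\delta$, Assumption 2 and compactness give $|g|\ge g_0>0$ along the step. The drift in (5) is bounded by $C$. Choose $K\ge1$ with $K^2g_0^2/2-KC\ge1$. Then (F1) and Jensen's inequality yield

$$
\mathbb E_xe^{-K\Delta v}\ge\widehat{\mathbb E}_xe^{S}\ge\exp\big(\widehat{\mathbb E}_xS\big),
$$

where $\widehat{\mathbb E}$ refers to the bounded force $f-Kg\mathbf 1_{\mathcal B}$. By (7), $\widehat{\mathbb E}_xS$ is at least a constant multiple of $\rho$. A small $\kappa$ gives both claims. ∎

We call $x\in\mathcal B'$ *clean* if it satisfies (8), and *dirty* otherwise. At dirty states the barrier need not decrease. There we use (10), which relies only on the noise and the force bound.

**Lemma 4.** *If (4) holds with $c$ small enough and $L$ is large, there is a function $\Phi$ on $\mathcal B$ such that*

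$$
e^{v-\eta'L}\le\Phi\le2e^{v+\eta'L},\qquad \mathbb E_x\Phi(x')\le\Phi(x)\quad\text{for all }x\in\mathcal B'. \tag{11}
$$

*Proof.* Let $v_0(y):=v(y,0,\dots,0)$ and $\ell(x):=v(x)-v_0(y)$. On the relevant ball, $v_0$ has Lipschitz constant $CL^{1-r}$. Since $\rho\le CL$ on $\mathcal B$, there is a constant $A$ with

$$
|\ell(x)|\le CL\sum_{j=1}^{r-1}\big(\rho(x)/L\big)^{r-j}\le A\rho(x).
$$

Before choosing $c$, we fix

$$
B:=A+4KA+2\log(K/\kappa^2),\qquad \epsilon:=\min\Big(\frac18,\frac{\kappa}{4KB}\Big),\qquad\Lambda:=3(12/\epsilon)^r.
$$

*Covering the dirty states.* A dirty state has $\rho^r<cL^r/c_2$, so it satisfies $\rho\le\delta L$ for small $c$. Apply (F2) to the cubes $Q(y,\rho^r)$ of the dirty states. We obtain disjoint cubes $Q(y_i,\rho_i^r)$, each violating (8), so that

$$
\sum_i\rho_i^r\le cL^r/c_2. \tag{12}
$$

There are finitely many of them since $\rho_i\ge1$. Every dirty state has an index $i$ with $\rho\le2\rho_i$ and $|y-y_i|_\infty\le3\rho_i^r$. Define

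$$
h(x):=\max_i\Big(6\rho_i-\epsilon\rho(x)-\epsilon|y-y_i|_\infty^{1/r}\Big)_+,\qquad Q_i:=Q(y_i,\Lambda\rho_i^r),
$$

with $h=0$ if no state is dirty. By (6), a step from a state $x$ of scale $\rho$ has three properties.

- **(a)** We have $|\Delta h|\le2\epsilon\rho$.
- **(b)** If $x$ is dirty, then $h(x)\ge5\rho_i\ge5\rho/2$. With (a), this gives $h(x')\ge\rho(x')$ and $h(x')\ge h(x)/2$.
- **(c)** If $h(x')>0$, then $Q(y,\rho^r)\subset Q_i$ for some $i$. Indeed, for a maximizing $i$ we have $\rho\le2\rho(x')\le12\rho_i/\epsilon$ and $|y'-y_i|_\infty\le(6\rho_i/\epsilon)^r$, while $|y-y'|_\infty\le\rho^r$.

*Flattening the barrier.* Let $J_k$ be the projection of $\bigcup_iQ_i$ on coordinate $k$, and set

$$
\Pi(y)^k:=\int_0^{y^k}\mathbf 1_{\mathbb R\setminus J_k}(z)\,dz,\qquad b:=v_0\circ\Pi,\qquad\chi:=b-v_0.
$$

The map $\Pi$ is 1-Lipschitz, and $b$ is constant on every $Q_i$. By (12), $|\Pi(y)-y|_\infty\le\zeta L^r$ with $\zeta:=2\Lambda c/c_2$, which we take below 1. Hence $|\chi|\le C\zeta L$, and over a step

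$$
|\Delta\chi|\le C\min\big(\zeta L,\ L^{1-r}\rho^r\big)\le C\zeta^{1-1/r}\rho.
$$

The exponent of $\zeta$ is positive because $r\ge2$. With (a), a small $c$ therefore ensures

$$
K\big(|\Delta\chi|+B|\Delta h|\big)\le\kappa\rho. \tag{13}
$$

*The new barrier.* Let $\Psi(z):=z$ for $0\le z\le1$, and $\Psi(z):=1+(1-z^{-K})/K$ for $z\ge1$. This function is increasing and concave, and $\Psi(z)\le z$. Define

$$
\Phi:=\Phi_1+\kappa\Phi_2,\qquad\Phi_1:=e^{b+\ell-Bh},\qquad\Phi_2:=e^b\,\Psi\big(e^{\ell+Ah}\big).
$$

We have $b+\ell=v+\chi$, and (12) gives $h\le6(c/c_2)^{1/r}L$. The two-sided bound in (11) follows for small $c$. We check the remaining inequality in three cases. In the first two $x$ is clean, so (9) and (13) give

$$
\mathbb E_x\Phi_1(x')\le e^{-\kappa}\Phi_1(x). \tag{14}
$$

*Case 1: $x$ is clean and $Q(y,\rho^r)$ lies in no $Q_i$.* By (c), $h(x')=0$ on every path, so $\Phi_2(x')\le\Phi_1(x')$. Thus

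$$
\mathbb E_x\Phi(x')\le(1+\kappa)e^{-\kappa}\Phi_1(x)\le\Phi(x).
$$

*Case 2: $x$ is clean and $Q(y,\rho^r)$ lies in some $Q_i$.* Then $\Delta b=0$, so $\Delta\ell=\Delta v+\Delta\chi$. By (9) and (13), $\mathbb E_xe^{\Delta(\ell+Ah)}\le1$. Jensen's inequality for $\Psi$ gives $\mathbb E_x\Phi_2(x')\le\Phi_2(x)$, and we conclude with (14).

*Case 3: $x$ is dirty.* By (b) and (c), again $\Delta b=0$. By (b), we have $0\le\ell+Ah\le2Ah$ at both ends of the step, so the second formula for $\Psi$ applies at both ends. From (10) and (13),

$$
\mathbb E_xe^{-K\Delta(\ell+Ah)}\ge e^{\kappa\rho}\ge1+\kappa.
$$

Consequently,

$$
\mathbb E_x\Phi_2(x')\le\Phi_2(x)-\frac\kappa K\,e^{b-2KAh(x)}.
$$

Using (b), $h(x)\ge1$ and the definition of $B$, we also have

$$
\Phi_1(x')\le e^{b-(B-A)h(x)/2}\le\frac{\kappa^2}K\,e^{b-2KAh(x)}.
$$

Together these give $\mathbb E_x\Phi(x')\le\kappa\Phi_2(x)\le\Phi(x)$. ∎

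The function $\Phi$ depends on the unknown set $E$. The verifier never needs to compute it.

*Proof of Theorem 1.* Start with $V\le0$. A *trial* begins when $V$ reaches $2\eta'$ and no trial is running. It consists of consecutive steps and ends at the first step endpoint outside $\mathcal B'$. It *fails* if that endpoint has $V>H-\eta'$.

By (7), there is a constant $t_*>0$ such that each step lasts at least $t_*$ with conditional probability at least $1/2$. Hence steps do not accumulate in finite time. For the same reason, the expected number of trials starting by rescaled time $LT$ is at most $2(LT/t_*+1)$.

We have $V\le H$ during trials. Until a trial fails, we have $V\le2\eta'$ between trials. A violation therefore requires a failed trial.

By Lemma 4, $\Phi$ is a nonnegative supermartingale along the step endpoints of a trial. By (F4) and (11), each trial fails with conditional probability at most

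$$
\frac{2e^{3\eta'L}}{e^{(H-2\eta')L}}=2e^{-(H-5\eta')L}.
$$

It follows that $\mathcal R_T\le4(LT/t_*+1)\,e^{-(H-5\eta')L}$. Since $\eta=6\eta'$, this implies (3) for large $L$. ∎

## IV. Optimality of the Number of Evaluations

We now show that adaptive sampling cannot improve the order of $N$, even if we ask for a much weaker guarantee.

**Theorem 3.** *Under Assumption 2, for every $\beta>0$ there are $c',\sigma_1,T_0>0$ with the following property. Let $\sigma\le\sigma_1$ and let $f,\pi$ satisfy Assumption 1. Suppose a verifier with $N$ evaluations accepts $f$ with probability at least $2/3$.*

1. *If $N\le c'\sigma^{-2q}$, it accepts with probability at least $1/2$ some plant $f'$ with $|f'|\le M$ and $\mathcal R_{T_0}(f',\pi)\ge e^{-\beta/\sigma^2}$.*
2. *If $N\le c'\big(\sigma^2\log(1/\sigma)\big)^{-q}$, the same holds with $\mathcal R_{T_0}(f',\pi)\ge1/2$.*

*Proof.* We hide a thin channel in the plant, working in the original coordinates.

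*A family of violating paths.* Let $\mathbf e$ be the first basis vector of $\mathbb R^d$, and put

$$
F(s):=(s_1,\dots,s_{r-1},M\mathbf e/2).
$$

Follow $\dot s=F(s)$ for a short time from a rest state with $V<0$. We reach a state $s^*$ with $V<0$ and $\dot y^1>0$. Let $y_a$ be its coordinate $y^1$, and let $y_b:=y_{\max}+1$.

Let $\Xi$ be a small cube centered at $s^*$ in the hyperplane $\{y^1=y_a\}$ of $\mathbb R^n$. For $\xi\in\Xi$, parametrize the trajectory of $F$ from $\xi$ by its coordinate $y^1\in[y_a,y_b]$, and call it $\phi_\xi(y^1)$. If $\Xi$ is small, then $V<0$ on $\Xi$, and the velocity $(\phi_\xi)_1^1$ is at least some $2w_0>0$. The maps $\xi\mapsto\phi_\xi(y^1)$ are diffeomorphisms onto their images in the hyperplanes of constant $y^1$. By compactness, their Jacobians are uniformly bounded below.

*The channel.* For a width $\tau>0$, define the error $z\in\mathbb R^{n-1}$ by

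$$
z_j^k:=\tau^{-(r-j)}\big(s-\phi_\xi(y^1)\big)_j^k,\qquad(j,k)\ne(0,1).
$$

In the time variable $t/\tau$, a force $f'$ gives

$$
dz=\big(A_0z+B_0(f'-M\mathbf e/2)+Rz\big)dt+\sigma\tau^{-1/2}B_0\,dW.
$$

The controllable pair $(A_0,B_0)$ describes one chain of $r-1$ integrators and $d-1$ chains of $r$ integrators. The remainder is

$$
(Rz)_j^k=-\tau^j\,F_j^k(\phi_\xi)\,z_1^1\big/(\phi_\xi)_1^1.
$$

For $j=0$ and $k\ge2$, the factor $F_0^k$ vanishes on the trajectory from $s^*$. So $\|R\|$ is arbitrarily small when $\Xi$ and $\tau$ are small.

Choose $G$ with $A_0+B_0G$ Hurwitz, and a quadratic norm $\|\cdot\|$ in which its flow strictly contracts. Scale this norm so that $|Gz|\le M/2$ when $\|z\|\le1$. Define

$$
\mathcal T_\xi:=\{s:y^1\in[y_a,y_b],\ \|z\|\le1\}.
$$

Let $f_\xi:=M\mathbf e/2+Gz$ on $\mathcal T_\xi$ for all inputs, and $f_\xi:=f$ elsewhere. Then $|f_\xi|\le M$.

*The channel retains the state.* By variation of constants, there is $\epsilon>0$ with the following property. Suppose $\|R\|\le\epsilon$ and, during a unit block of rescaled time, $\sigma\tau^{-1/2}W$ stays within $\epsilon$ of its initial value. Then an error starting with $\|z\|\le1/2$ stays below 1 in norm, and is at most $1/2$ in norm at the end of the block, unless $y^1$ reaches $y_b$ first. We fix $\Xi$ accordingly and take $\tau$ small.

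For small $\tau$, we have $\dot y^1\ge w_0$ in the channel. Set $T_0:=(y_b-y_a)/w_0$. If the noise condition holds on $\lceil T_0/\tau\rceil$ consecutive blocks, the trajectory from $\xi$ violates the constraint by time $T_0$. By (F4), whenever the bracket below is positive,

$$
\mathcal R_{T_0}(f_\xi,\pi)\ge\Big(1-2d\,e^{-\epsilon^2\tau/(2d\sigma^2)}\Big)^{\lceil T_0/\tau\rceil}.
$$

Take a large constant $K_0$ and small $\sigma$. The bound is at least $e^{-\beta/\sigma^2}$ for $\tau=K_0\sigma^2$. It is at least $1/2$ for $\tau=K_0\sigma^2\log(1/\sigma)$.

*The channel is rarely found.* Draw $\xi$ uniformly in $\Xi$. The exponents $r-j$ of the coordinates of $z$ sum to $q$. By the Jacobian bound, a fixed state belongs to $\mathcal T_\xi$ with probability at most $C\tau^q$.

Run the verifier on $f$, independently of $\xi$. With probability at least $1-CN\tau^q$, no query meets $\mathcal T_\xi$. The run on $f_\xi$ with the same random seed is then identical. Some $f_\xi$ is therefore accepted with probability at least $2/3-CN\tau^q$. For either choice of $\tau$, this is at least $1/2$ when $c'$ is small. ∎

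Combining Theorem 2 with Theorem 3 for $\beta<H-\eta$ solves Problem 1.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and at least one plant satisfies (2) on $\mathcal B$. As $\sigma\to0$ with the other data fixed, the least number of evaluations in Problem 1 is*

$$
\Theta\big(\sigma^{-2q}\big)=\Theta\big(\log^q(1/p)\big).
$$

**Remark 1.** The noise cannot be removed. When $\sigma=0$, the channel above carries the state to a violation for arbitrarily small $\tau$, so no finite $N$ suffices.

## V. Illustrations

### A. An Approximation Measure Estimated from Data

Suppose a regression suggests, as in [1], that

$$
|f(s,\pi(s))-Gs|\le\varepsilon. \tag{15}
$$

Assume the linear model with force $Gs$ has a Hurwitz matrix $A_c$. Let $A_c^\top P+PA_c=-I$, choose $R>64\varepsilon^2\|P\|^3$, and set

$$
V(s):=\vartheta\,(s^\top Ps-R),\qquad\vartheta:=1/(4\|P\|^2).
$$

Assume also that the ellipsoid $\{V\le H\}$ respects the constraint for some $H>0$. On $\mathcal B$ we have $|s|\ge8\varepsilon\|P\|$. At each state of $\mathcal B$ where (15) holds,

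$$
\mathcal D(s)\le\vartheta\Big(-\tfrac12|s|^2+2\varepsilon\|P\|\,|s|\Big)\le-\frac{\vartheta|s|^2}4\le-\frac{\vartheta R}{4\|P\|}=:-\gamma.
$$

The linear model itself satisfies this inequality, so Assumption 2 holds. For small $\sigma$, it is therefore enough to confirm (15) at the fresh random states of Theorem 2. The estimate $\varepsilon$ may be wrong between the samples without invalidating (3). This certificate uses an ellipsoidal buffer and a noisy plant, whereas that of [1] uses a polytope and a deterministic plant.

### B. Dependence on the Relative Degree

| System | $d$ | $r$ | Evaluations |
|---|---|---|---|
| Position driven by a force | 1 | 2 | $\Theta(\log(1/p))$ |
| Position driven by a jerk | 1 | 3 | $\Theta(\log^3(1/p))$ |
| Cart and pendulum, noise on both accelerations | 2 | 2 | $\Theta(\log^4(1/p))$ |
| Scalar output | 1 | $r$ | $\Theta(\log^{r(r-1)/2}(1/p))$ |

In this table, $p$ is tied to $\sigma$ by (3). At a fixed noise level, further samples raise the confidence and leave the certified risk unchanged.

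## VI. Conclusion and Future Work

For noisy integrator chains with a bounded measurable force, a sampled barrier inequality certifies almost the same risk exponent as one that holds everywhere. We found the exact order of the number of evaluations and showed that uniform sampling attains it.

Our constants are too conservative for direct numerical use, and improving them is a natural next step. It also remains open to treat state-dependent noise, chains of unequal lengths, and internal states that the noise does not reach.

## Appendix: Standard Facts

**(F1) Girsanov's theorem** [17]. With a bounded Borel force, (1) has a weak solution that is unique in law and strong Markov. For unit noise, adding a bounded force $u$ up to a bounded stopping time multiplies the law by $\exp(\int u\cdot dW-\frac12\int|u|^2dt)$. On $[0,1]$, this density has second moment at most $e^{\sup|u|^2}$.

**(F2) Vitali's lemma and the maximal inequality** [18]. A family of cubes of bounded size has a disjoint subfamily such that every original cube meets a selected cube of at least half its size. For a finite measure $\nu$ on $\mathbb R$, the set of $z$ with $\nu([z-R,z+R])>cR$ for some $R>0$ has measure at most $6\nu(\mathbb R)/c$.

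**(F3) Sublevel estimates.** A polynomial $P$ of degree at most $m$ satisfies $\sup_{[0,1]}|P|\le(4/|I|)^m\sup_I|P|$ for every $I\subset[0,1]$ of positive measure (Remez's inequality [19]). If $\psi\in C^m$, $m\ge1$, and $|\psi^{(m)}|\ge1$ on an interval, then $\{|\psi|\le u\}$ has measure at most $C_mu^{1/m}$ in that interval [20].

**(F4) Maximal bounds** [17]. A nonnegative supermartingale starting at $m$ reaches level $u$ with probability at most $m/u$. A scalar Brownian motion satisfies $\mathbb P(\sup_{[0,t]}|W|\ge u)\le2e^{-u^2/(2t)}$.
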